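# How Fast Can DynaNewton Grow Its Sample? Critical Factors for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DynaNewton method multiplies the sample size by a factor $g$, divides the regularization strength by $g$, and takes one Newton step. We ask how large $g$ can be for logistic regression and find exact thresholds. If the features have a continuous, light-tailed density that is positive at the origin, the threshold is $27/8$. Every smaller factor tracks the regularized minimizer, uniformly over all label distributions, and every factor $g\ge 27/8$ falls behind on noiseless labels. If the features take finitely many values and the risk has no minimizer, the threshold is $e$. Neither constant depends on the dimension or on further details of the distribution. In particular, doubling is safe in both settings, although the loss is not self-concordant and the solution path may be unbounded. We also show that a scalar rescaling before each step removes the threshold $27/8$.

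## 1 Introduction

In binary classification, we observe independent copies $(\xi_i,y_i)$ of a pair $(\xi,y)\in\mathbb R^d\times\{\pm1\}$. With $a_i=y_i\xi_i$ and $\ell(s)=\log(1+e^{-s})$, regularized logistic regression on the first $n$ observations minimizes

$$f_n(x)=L_n(x)+\frac{\nu}{2}|x|^2,\qquad L_n(x)=\frac1n\sum_{i\le n}\ell(a_i\cdot x),\qquad \nu=\frac1n. \tag{1}$$

Any other choice $\nu\propto1/n$ reduces to this one by rescaling the features.

Daneshmand, Lucchi and Hofmann [1] follow the minimizers $x_n^*$ of (1) along a geometric sequence of sample sizes, with one Newton step per size. A growth factor $g$ then costs about $g/(g-1)$ passes over the final sample. In their experiments doubling works well, while a factor that is too aggressive fails. Three obstacles prevent the usual analysis from locating the boundary. (i) The logistic loss is not self-concordant. (ii) When the labels have little noise, $|x_n^*|$ grows with $n$ and the curvature degenerates along the path. (iii) A small Newton decrement is at best a sufficient condition, so it cannot identify a threshold.

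Our strategy is to compute the limit of the Newton iteration itself. For continuous features and noiseless labels, the risk decays like $1/r$ along the best direction. A Newton step on $1/r$ multiplies $r$ by $3/2$, while $|x_n^*|$ grows like $n^{1/3}$. This suggests the threshold $(3/2)^3$. For discrete separable data, the risk decays like $e^{-r}$, a step adds $1$ to $r$, and the target is $r\approx\log n$. This suggests the threshold $e$. We prove that both thresholds are exact in any fixed dimension and in the presence of sampling noise. For continuous features, we also prove that no label distribution forces a slower rate.

## 2 Related work

**Adaptive sample sizes.** The analysis in [1] gives a geometric rate under self-concordance. Mokhtari and Ribeiro [2] prove that doubling reaches statistical accuracy for self-concordant losses. They assume that the expected risk has a minimizer, and their conditions on the initial sample involve its norm. Truncated and quasi-Newton variants followed [3, 4]. These works give sufficient conditions only.

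**Regularization paths.** Newton tracking of ridge paths is studied in [5, 6]. The closest guarantee for logistic regression is due to Marteau-Ferey, Bach and Rudi [7], building on [8]. For features bounded by $R$, they decrease $\nu$ by a factor $1-\Theta(1/(1+R|x|))$ per stage. Their bound is non-asymptotic and holds for all bounded data. In our two separable settings it gives $O(N^{1/3}\log N)$ and $O(\log^2N)$ stages to reach $\nu=1/N$. We obtain $O(\log N)$ stages, with the sharp rate. Wright [9] made a related study of the first Newton step after a barrier parameter is reduced.

**Logistic regression with a strong signal.** The curvature scales $r^{-3}$ along the parameter and $r^{-1}$ across it are central to the statistical analyses in [10, 11]. Our coordinates use these scales. For separable data, convergence of the ridge path to the maximum-margin direction is due to [12], and the asymptotic straightness of exponential penalty paths to [13]. We use the splitting into separable and non-separable data of Ji and Telgarsky [14]. To our knowledge, no critical growth factor has been identified before.

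## 3 Critical Growth Factors

### 3.1 Continuation Method

Given sample sizes $n_0\le n_1\le\dots$, the method is

$$x_0=x^*_{n_0},\qquad x_t=x_{t-1}-[\nabla^2f_{n_t}(x_{t-1})]^{-1}\nabla f_{n_t}(x_{t-1}). \tag{2}$$

*Growth factor $g>1$* means $n_t=\lceil g^tn_0\rceil$. In the notation of [1], $g=1/\alpha$. We measure the optimization error relative to the size of the penalty:

$$\mathcal E_t=\frac{f_{n_t}(x_t)-f_{n_t}(x^*_{n_t})}{(1+|x^*_{n_t}|^2)/n_t}.$$

The method *tracks* the path if $\mathcal E_t$ stays bounded. On a bounded path, this is the usual accuracy $O(1/n)$. We write $a=y\xi$ and $L(x)=\mathbf E\,\ell(a\cdot x)$.

### 3.2 Newton's Method at Large Norm

Until Section 3.6 we make the following assumption, which does not restrict the labels.

**Assumption A.** The vector $\xi$ has a continuous density $p$ on $\mathbb R^d$, $d\ge2$, with $p(0)>0$ and $p(\xi)\le Ce^{-|\xi|/C}$.

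For a unit vector $\theta$ and $r\ge1$, the *chart at $r\theta$* assigns coordinates $v=(\rho,w)$ to the point $x=\rho r\theta+w$, where $w\perp\theta$. A function $h$ is represented by $\hat h(v)=r\,h(x)$. This change of variables and scale preserves Newton steps. A *window* is a set $\{1/K\le\rho\le K,\ |w|\le K\}$ with $K$ fixed. Define

$$c=\frac{\pi^2}{6}\int_{\theta^\perp}p(z)\,dz,\qquad M=\int_{\theta^\perp}zz^\top p(z)\,dz,\qquad \omega=\frac{w^\top Mw}{2c},\qquad \Gamma(v)=\frac{c(1+\omega)}{\rho}.$$

By Assumption A, $c$ and the eigenvalues of $M$ on $\theta^\perp$ are bounded above and away from zero, uniformly in $\theta$.

Constants $C$ may depend on $p$, $g$ and the window. A term $o(1)$ tends to zero as $r$ and $n$ grow, uniformly in $\theta$, in the label distribution, and on the window.

**Lemma 1.** *On a window, $\nabla^2\hat L=\nabla^2\Gamma+o(1)$ and the third derivatives of $\hat L$ are bounded. If $y=\operatorname{sign}(\xi\cdot\theta)$, then also $\hat L=\Gamma+o(1)$ and $\nabla\hat L=\nabla\Gamma+o(1)$.*

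*Proof.* Since $\ell''$ is even, the Hessian does not involve the labels. Substituting $\xi=z+\tau\theta/r$ gives

$$\nabla^2\hat L(v)=\iint\ell''(\rho\tau+w\cdot z)\binom{\tau}{z}\binom{\tau}{z}^{\!\top}p(z+\tau\theta/r)\,d\tau\,dz.$$

In the variable $s=\rho\tau+w\cdot z$, the integrand is dominated by $Ce^{-|s|-|z|/C}(s^2+|z|^2)$. As $p$ is uniformly continuous, we may replace its argument by $z$ at a cost $o(1)$. The function $\ell''$ is a probability density with mean $0$ and variance $\pi^2/3$, so the limit is

$$\begin{pmatrix}2c(1+\omega)/\rho^3&-(Mw)^\top/\rho^2\\-Mw/\rho^2&M/\rho\end{pmatrix}=\nabla^2\Gamma. \tag{3}$$

The same domination, with cubic factors, bounds the third derivatives.

For noiseless labels it remains to check the value and the gradient at $(1,0)$. The same substitution gives $\hat L\to c$ and $\partial_\rho\hat L\to-c$, because $\int_0^\infty\ell=-\int_0^\infty s\ell'(s)\,ds=\pi^2/12$. The limiting integrand for $\nabla_w\hat L$ is odd in $\tau$. ∎

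In the chart, the penalty equals $c\kappa\rho^2/2+c\kappa|w|^2/(2r^2)$, where

$$\kappa=r^3/(cn).$$

This leads to a model objective whose Newton map is explicit.

**Lemma 2.** *Let $\kappa\ge0$, $k\in\mathbb R$ and $\Psi_{k,\kappa}=\Gamma+ck\rho+c\kappa\rho^2/2$. Its Hessian is positive definite for $\rho>0$, and its Newton map is*

$$\rho^+=\rho\,\frac{3-\omega-k\rho^2}{2+\kappa\rho^3},\qquad w^+=\Big(\frac{\rho^+}{\rho}-1\Big)w. \tag{4}$$

*Proof.* By (3), the Schur complement of $M/\rho$ is $c(2/\rho^3+\kappa)>0$. The second block of the Newton system gives $\Delta w=(\Delta\rho/\rho-1)w$. Substitution into the first gives $(2+\kappa\rho^3)\Delta\rho/\rho=1-\omega-k\rho^2-\kappa\rho^3$. ∎

### 3.3 Reducing Regularization Strength

For real $n>0$, let $\bar x_n$ minimize $L(x)+|x|^2/(2n)$. Put $r_n=|\bar x_n|$, and let $\kappa_n$ be the value of $\kappa$ in the chart at $\bar x_n$. Whatever the labels, this path is nearly straight and grows at most like $n^{1/3}$.

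**Lemma 3.** *The norm $r_n$ is nondecreasing, $(1+r_n)L(\bar x_n)\le C$, and $\kappa_n\le1+o(1)$. If $m\le n\le2gm$ and $r_m$ is large, the coordinates $(\rho_1,w_1)$ of $\bar x_m$ in the chart at $\bar x_n$ satisfy*

$$(m/n)^{1/3}-o(1)\le\rho_1\le1,\qquad 1-\rho_1\le C\kappa_n,\qquad |w_1|=o(1)\,\kappa_n.$$

*Proof.* With $s=a\cdot\bar x_n$, stationarity gives $r_n^2/n=-\mathbf E[s\ell'(s)]$. Hence $L(\bar x_n)\le\mathbf E[\ell(s)-s\ell'(s)]$. This integrand is bounded, even and exponentially decaying, so its mean is at most $C/(1+r_n)$. Next, $-s\ell'(s)\le|s|/(1+e^{|s|})$, and the right side has integral $\pi^2/6$. The substitution of Lemma 1 gives $r_n^2/n\le(c+o(1))/r_n$, which is the bound on $\kappa_n$.

Differentiating the stationarity condition with respect to $\log n$ gives

$$(n\nabla^2L(\bar x_n)+I)\,\dot{\bar x}_n=\bar x_n. \tag{5}$$

Thus $\bar x_n\cdot\dot{\bar x}_n\ge0$. In the chart at the current point $r\theta$, equation (5) reads

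$$\big(\operatorname{diag}(c(2+\kappa),M)+o(1)\big)\binom{\dot r/r}{r\dot\theta}=\binom{c\kappa}{0}.$$

Therefore $\dot r/r=\kappa/(2+\kappa)+o(1)\kappa\le\frac13+o(1)$ and $r|\dot\theta|=o(1)\kappa$. Between $m$ and $n$ we have $\kappa\le C\kappa_n$. Integrate these bounds, and use $\rho_1=(r_m/r_n)\,\theta_m\cdot\theta_n$ and $|w_1|\le r_m|\theta_m-\theta_n|$. ∎

### 3.4 Increasing Sample Size

We next show that sampling noise is negligible in these coordinates. Let $S_x=(I+xx^\top)^{1/2}$.

**Lemma 4.** *With probability tending to one as $n_0\to\infty$, uniformly in the label distribution, the following holds for all $n\ge n_0$ and $|x|\le n^{2/5}$:*

$$\|S_x\nabla^2(L_n-L)(x)S_x\|\le n^{-0.45}.$$

*If in addition $(1+|x|)L(x)\le\log n$, then $|(L_n-L)(x)|+|S_x\nabla(L_n-L)(x)|\le n^{-0.45}$.*

*Proof.* See Appendix. ∎

For $x$ in a window, $S_x^{-1}r\theta=S_x^{-1}(x-w)/\rho$ is bounded. So if $r\le Cn^{1/3}$, the Hessians of $\hat L_n$ and $\hat L$ differ by $O(\chi)$, where

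$$\chi=rn^{-0.45}=o(1).$$

The same holds for values and gradients wherever $\hat L$ is bounded. We can now state the main result and its converse.

**Theorem 5.** *Let $1<g<27/8$ and $\delta>0$. There are $m$ and $C$, depending only on $p,g,\delta$, such that for every conditional law of $y$ given $\xi$ and every $n_0\ge m$,*

$$\mathbf P\Big(\sup_t\mathcal E_t\le C\Big)\ge1-\delta.$$

**Theorem 6.** *Let $y=\operatorname{sign}(\xi\cdot\theta)$ and $\varepsilon,\delta>0$. For all large $n_0$, the following statements hold with probability at least $1-\delta$.*

*(a) Every nondecreasing schedule, even one chosen from the data, satisfies*
$$\mathcal E_t\ge\tfrac12\,(n_t/n_0)^{1/3}\,(3/2+\varepsilon)^{-t}-\tfrac32.$$

*(b) For a growth factor $g<27/8$, we have $|x_t|/|x^*_{n_t}|\to(3g^{2/3}-2g)^{1/3}$.*

*(c) For $g\ge27/8$, we have $\mathcal E_t\to\infty$ and $L(x_t)=(2/3)^{t+o(t)}$, whereas $L(x^*_{n_t})$ is of order $n_t^{-1/3}$.*

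*Proof.* See Appendix for both theorems. ∎

Under doubling, the ratio in (b) is about $0.91$. If $L$ has a minimizer and $n_0$ may depend on its norm, every factor works (Step 1 of the proof of Theorem 5). Thus $27/8$ is the exact limit for a guarantee that is uniform over the labels.

### 3.5 Data-Adaptive and Rescaled Algorithms

The adaptive rule of [1] selects the largest $n$ whose Newton decrement $\lambda_{f_n}=(\nabla f_n^\top[\nabla^2f_n]^{-1}\nabla f_n)^{1/2}$ is at most a fixed $\eta>0$. This test does not detect the threshold.

**Corollary 7.** *For noiseless labels and large $n_0$, with probability at least $1-\delta$, the test accepts every next sample size. Given $N$ observations, the rule therefore moves to $N$ at once. It then needs $\Omega(\log(N/n_0))-O(1)$ full passes to reach any fixed level of $\mathcal E_t$.*

*Proof.* By the proof of Theorem 6, for every $n\ge n_t$ the decrement of $\hat f_n$ at $x_t$ is bounded in a chart of radius $r\ge(cn_0)^{1/3}/2$. Since $\hat f_n=rf_n$, we get $\lambda_{f_n}(x_t)^2\le C/r\le\eta^2$. Apply Theorem 6(a) with $n_t=N$ for $t\ge1$. ∎

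By comparison, fixed doubling needs about two passes. The map (4) also suggests a repair, since it is the norm of the iterate that falls behind. Before each Newton step, replace $x_{t-1}$ by

$$\tilde x=s\,x_{t-1},\qquad s\in\arg\min_{s\ge0}f_{n_t}(s\,x_{t-1}). \tag{6}$$

This scalar problem uses the data only through the margins $a_i\cdot x_{t-1}$, which the Newton step needs anyway.

**Theorem 8.** *With the rescaling (6), Theorem 5 holds for every $g>1$.*

*Proof.* See Appendix. ∎

### 3.6 Discrete Features

We now drop Assumption A. Suppose that $a$ takes finitely many values, denoted from here on by $a_j$, with probabilities $p_j>0$. Following [14], let $\mathcal J$ be the set of $j$ for which some $x$ has $a_j\cdot x>0$ and $a_i\cdot x\ge0$ for all $i$. Let $\mathcal I$ be its complement and $V=\operatorname{span}\{a_i:i\in\mathcal I\}$. For $j\in\mathcal J$, let $b_j$ be the projection of $a_j$ onto $V^\perp$.

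Summing the witnesses $x$ gives a vector in $V^\perp$ with positive margin on all of $\mathcal J$. So we can define

$$u=\arg\min\{|z|:z\in V^\perp,\ b_j\cdot z\ge1\text{ for all }j\in\mathcal J\}.$$

The partial risk $L_{\mathcal I}(x)=\sum_{i\in\mathcal I}p_i\ell(a_i\cdot x)$ has positive definite Hessian on $V$. It is also coercive there. Otherwise some nonzero vector of $V$ would have nonnegative margins on $\mathcal I$, and adding a large multiple of $u$ would place an index of $\mathcal I$ in $\mathcal J$. It follows that $L$ has a minimizer exactly when $\mathcal J$ is empty.

**Theorem 9.** *Fix such a distribution, $g>1$ and $\delta>0$. For all large $n_0$, with probability at least $1-\delta$:*

*(a) If $L$ has a minimizer, $\mathcal E_t$ is bounded.*

*(b) If $L$ has no minimizer and $g<e$, then $\mathcal E_t$ is bounded and*
$$x^*_{n_t}-x_t\to-\log\big(g(1-\log g)\big)\,u.$$

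*(c) If $L$ has no minimizer and $g>e$, then $\mathcal E_t>n_t^\beta$ infinitely often, for every $0<\beta<1-1/\log g$.*

*Proof.* See Appendix. ∎

The proof uses only that the empirical frequencies are within $n^{-1/3}$ of the $p_j$. It therefore also covers any fixed finite data set on which $\nu=1/n_t$ alone is decreased.

## 4 Conclusion

One-step continuation for logistic regression has critical growth factor $27/8$ for continuous features and $e$ for discrete features. Both exceed $2$, which supports doubling without a self-concordance assumption or a bound on the minimizer.

Our results concern fixed dimension, and the initial sample size is not explicit. We leave open the boundary case $g=e$, as well as features that mix continuous and discrete coordinates, including continuous features with an intercept. The failure proved in Theorem 6 is a growing lag, and we do not claim that it explains the finite-sample divergence reported in [1].

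## References

[1] H. Daneshmand, A. Lucchi, T. Hofmann. DynaNewton: Accelerating Newton's method for machine learning. arXiv:1605.06561, 2016.

[2] A. Mokhtari, A. Ribeiro. Adaptive Newton method for empirical risk minimization to statistical accuracy. arXiv:1605.07659, 2016.

[3] M. Eisen, A. Mokhtari, A. Ribeiro. Large scale empirical risk minimization via truncated adaptive Newton method. AISTATS, 2018.

[4] Q. Jin, A. Mokhtari. Exploiting local convergence of quasi-Newton methods globally: Adaptive sample size approach. NeurIPS, 2021.

[5] S. Rosset. Following curved regularized optimization solution paths. NIPS, 2004.

[6] Y. Zhu, R. Liu. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. arXiv:2107.03322, 2021.

[7] U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. NeurIPS, 2019.

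[8] F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.

[9] M. H. Wright. Why a pure primal Newton barrier step may be infeasible. SIAM Journal on Optimization, 1995.

[10] F. Kuchelmeister, S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991, 2023.

[11] H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

[12] S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. NIPS, 2003.

[13] R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. Mathematical Programming, 1994.

[14] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

## A Appendix

### A.1 Proofs for continuous features

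**Lemma 4.** *Proof.* Choose $b=C\log n$ so that $\mathbf E[(1+|\xi|^2)\mathbf 1_{|\xi|>b}]\le n^{-4}$. With probability at least $1-n^{-3}$, none of the first $n$ features has norm above $b$. Discarding such features changes the relevant expectations by $O(n^{-3})$.

With $s=a\cdot x$, we have $|S_xa|^2=|a|^2+s^2$. The truncated Hessian summands are therefore bounded by $\ell''(s)(b^2+s^2)=O(b^2)$. Since $|s\ell'(s)|\le1+\ell(s)$, the value and gradient summands are bounded by $b+1+2\ell(s)$. As $\ell(s)\le1+b|x|$, their range is $O(bn^{2/5})$. Under the additional hypothesis, their second moment is $O(b^2+(1+b|x|)L(x))=O(b^2)$.

By Bernstein's inequality, a given entry at a given $x$ deviates by more than $n^{-0.46}$ with probability at most $2\exp(-n^{0.08}/(Cb^4))$. All truncated summands have Lipschitz constants polynomial in $n$. Take a union bound over nets of polynomial size for the two sets of $x$, and sum over $n\ge n_0$. ∎

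In the rest of this subsection we work on the event of Lemma 4.

**Theorem 5.** *Proof.* Let $R$ be a large constant, determined in Steps 2–4. We choose $n_0$ afterwards.

*Step 1: the case $r_{n_0}<R$.* On the ball of radius $R+2$, the Hessian of $L$ is Lipschitz and uniformly positive definite, independently of the labels. By (5), $|\bar x_n-\bar x_m|\le C_R/m$ for all $n\ge m\ge n_0$. By Lemmas 3 and 4, $|x_n^*-\bar x_n|\le C_Rn^{-0.45}$.

For a Newton step on a function with Hessian $H$ and minimizer $x^*$,

$$x^+-x^*=H(x)^{-1}\int_0^1\big[H(x)-H(x^*+s(x-x^*))\big](x-x^*)\,ds. \tag{7}$$

Hence $|x_t-x^*_{n_t}|\le C_R(|x_{t-1}-x^*_{n_{t-1}}|+n_t^{-0.45})^2$. For large $n_0$, induction gives $|x_t-x^*_{n_t}|\le4C_Rn_t^{-0.9}$, and so $\mathcal E_t\le1$. This step works for every $g$.

*Step 2: local estimates.* Suppose now that $r_{n_0}\ge R$. Then $r_n\ge R$ for all later $n$, so all $o(1)$ terms are uniformly small.

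Consider the chart at $\bar x_n$, where $n=n_t$. By Lemmas 3 and 4, $\nabla\hat f_n(1,0)=O(\chi)$, while $\nabla\Psi_{1-\kappa,\kappa}(1,0)=0$. By Lemma 1, the Hessians of these two functions differ by $o(1)$ on a window. So do their gradients and their Newton maps. In particular, the minimizer $v^*$ of $\hat f_n$ lies within $O(\chi)$ of $(1,0)$.

The Hessian of $\hat f_n$ varies by at most $C(|v-v'|+\chi)$ between $v$ and $v'$. Thus (7) yields

$$|v^+-v^*|\le C(|v-(1,0)|+\chi)^2. \tag{8}$$

Put $\beta_t=(r_n^3/n)^{1/4}$ and $B=(2g)^{1/4}$. Lemma 3 gives $\beta_t\le C$, $\kappa+\chi\le C\beta_t$ and $\beta_{t-1}\le B\beta_t$. Let $v_t=(\rho_t,w_t)$ be the coordinates of $x_t$ in this chart. Undoing the scaling gives

$$\mathcal E_t\le C|v_t-v^*|^2/\beta_t^4. \tag{9}$$

We also need to change charts. A point with coordinates $(\rho,w)$ in chart $t-1$ has, in chart $t$, coordinates satisfying

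$$\rho'=\rho\bar\rho-\frac{w\cdot\bar w}{\bar\rho\,r_n^2},\qquad |w'|\le|w|+\rho|\bar w|. \tag{10}$$

Here $(\bar\rho,\bar w)$ are the coordinates of the old center, which Lemma 3 controls.

*Step 3: an invariant region.* Let $\gamma=g^{1/3}<3/2$ and $h(\rho)=\rho(3-\rho^2)/2$. Since $h'(0)=3/2$, there is $\rho_-\in(0,1/2)$ with $h(\rho_-/\gamma)>\rho_-$. For a small fixed $\varepsilon$, we claim that

$$\rho_-\le\rho_t\le1+\varepsilon,\qquad |w_t|\le\varepsilon\qquad\text{for all }t.$$

This holds at $t=0$. If it holds at $t-1$, then (10) gives $\rho_-/\gamma-o(1)\le\rho'\le1+2\varepsilon$ and $|w'|\le\varepsilon+o(1)$. For $k=1-\kappa$, formula (4) becomes

$$1-\rho^+=\frac{(1-\rho')^2(2+\rho')+\omega\rho'}{2+\kappa\rho'^3}. \tag{11}$$

Hence $h(\rho')-O(\varepsilon^2)\le\rho^+\le1$. By concavity of $h$, the lower bound exceeds $\rho_-$ by a fixed margin. Moreover, (4) and this lower bound give $1-O(\varepsilon)\le\rho^+/\rho'\le3/2+o(1)$. Thus $|w^+|\le0.6|w'|$. The true Newton map differs from the model by $o(1)$, which proves the claim.

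*Step 4: the error is of the required order.* Let $E_t=|1-\rho_t|+|w_t|$, so that $E_0\le C\beta_0$. In the region of Step 3, $\frac12|1-\rho'|(2+\rho')\le1-\rho_-/4$ and $\omega\rho'/2\le0.1|w'|$. Equations (8), (10) and (11) therefore give $E_t\le C_1$ and

$$E_t\le(1-\rho_-/4)E_{t-1}+C_1\beta_t+o(1),\qquad E_t\le C_1(E_{t-1}^2+\beta_t).$$

Iterate the first inequality $j$ times, stopping early if time $0$ is reached. This yields $E_t\le C_1(1-\rho_-/4)^j+C_j\beta_t+o(1)$. Fix $j$ large, and then $R$ and $n_0$. We obtain $\beta^\circ>0$ such that $\beta_t\le\beta^\circ$ implies $E_t\le1/(2C_1B)$.

If $\beta_{t-1}>\beta^\circ$, then $E_t/\beta_t\le C_1B/\beta^\circ$. Otherwise the second inequality gives

$$E_t/\beta_t\le\tfrac12E_{t-1}/\beta_{t-1}+C_1.$$

Thus $E_t\le C\beta_t$ for all $t$. By (8) and (10), $|v_t-v^*|\le C\beta_t^2$, and (9) completes the proof. ∎

**Theorem 6.** *Proof.* All charts now use the true normal $\theta$. By Lemmas 1 and 4, $\hat f_n=\Psi_{0,\kappa}+o(1)$ on a window, together with its first two derivatives, whenever $\kappa\le2$. Taking $\kappa=1$ and $r^*=(cn)^{1/3}$ gives

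$$x_n^*=(1+o(1))r^*\theta+o(1),\qquad f_n(x_n^*)\sim\frac{3c}{2r^*},\qquad L(x_n^*)\sim\frac{c}{r^*}.$$

In this proof, write $x_t=r_t\theta+w_t$ and $\kappa_t=r_t^3/(cn_{t+1})$. In the chart at $r_t\theta$, Lemma 2 gives

$$\frac{r_{t+1}}{r_t}=\frac{3-\omega_t}{2+\kappa_t}+o(1),\qquad w_{t+1}=\Big(\frac{r_{t+1}}{r_t}-1\Big)w_t+o(1). \tag{12}$$

We may assume that $\varepsilon$ is small. We claim that

$$|w_t|\le\varepsilon,\qquad r_t^3\le(1+\varepsilon)cn_t,\qquad r_t\ge(cn_0)^{1/3}/2.$$

These bounds hold initially, and at time $t$ they imply $\kappa_t\le1+\varepsilon$. The first is preserved because the multiplier of $w_t$ in (12) has modulus at most $0.6$. The second is preserved because $27\kappa/(2+\kappa)^3\le1$. For the third, distinguishing $\kappa_t\le1/2$ from $\kappa_t>1/2$ gives

$$r_{t+1}\ge\min\{1.1\,r_t,\ (cn_{t+1})^{1/3}/2\}. \tag{13}$$

Lemma 4 covers all $n\ge n_0$ simultaneously, so the schedule may depend on the data.

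With $\rho_t=r_t/(cn_t)^{1/3}$, the estimates of the values give

$$\mathcal E_t=(1+o(1))\Big(\frac{1+\omega_t}{\rho_t}+\frac{\rho_t^2}{2}\Big)-\frac32. \tag{14}$$

By (12), $r_t\le r_0(3/2+\varepsilon)^t$. This proves (a).

For a geometric schedule, (13) implies $r_t\to\infty$. The errors in (12) then vanish as $t\to\infty$. Hence $w_t\to0$ and

$$\kappa_{t+1}=(1+o(1))\frac{27\kappa_t}{g(2+\kappa_t)^3}.$$

If $g<27/8$, the multiplier exceeds $1$ near zero, so $\kappa_t$ stays away from zero. In the variable $\log\kappa$, the limiting map has derivative $1-3\kappa/(2+\kappa)$, and it is a contraction on the relevant compact interval. Thus $\kappa_t\to3g^{-1/3}-2$. Since $\rho_t^3\sim g\kappa_t$, this proves (b).

If $g\ge27/8$, the multiplier is at most $(1+o(1))(1+\kappa_t/2)^{-3}$, which forces $\kappa_t\to0$. Then $\rho_t\to0$ and $r_{t+1}/r_t\to3/2$. Statement (c) follows from (14) and $L(x_t)\sim c/r_t$. ∎

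**Theorem 8.** *Proof.* We use the notation of the proof of Theorem 5. In Step 1, rescaling cannot increase the objective. It therefore increases the distance to the minimizer by at most a constant factor, and the argument is unchanged.

Step 2 holds for every $g$. Suppose that $E_{t-1}\le\varepsilon$. By (10), $\rho'\ge1/(2g^{1/3})$. The ray through $x_{t-1}$ contains the point $(1,w'/\rho')$, so the objective at $\tilde x$ is no larger than at that point. Convexity and the two-sided Hessian bounds on the window give

$$|\tilde v-v^*|\le C(E_{t-1}+|\bar w|+\chi).$$

By (8), $E_t\le C_1(E_{t-1}^2+|\bar w|+\chi)$, with $C_1$ independent of small $\varepsilon$. The term $|\bar w|+\chi$ is both $o(1)$ and $O(\beta_t)$. Take $\varepsilon\le1/(2C_1B)$. Induction gives $E_t\le\varepsilon$ and $E_t/\beta_t\le\frac12E_{t-1}/\beta_{t-1}+C$. We conclude from (8) and (9) as before. ∎

### A.2 Proof for discrete features

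**Theorem 9.** *Proof.* Constants now depend on the distribution and on $g$. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical frequencies $P_j$ satisfy $|P_j-p_j|\le n^{-1/3}$ for all $n\ge n_0$.

*Step 1: splitting the Newton system.* Write $x=\zeta+z$, with $\zeta\in V$ and $z\in V^\perp$. Let $\bar\zeta$ and $\zeta_n^\circ$ minimize $L_{\mathcal I}$ and its empirical version $L_{\mathcal I,n}$ on $V$. Then $|\zeta_n^\circ-\bar\zeta|=O(n^{-1/3})$. Up to an additive constant, $nf_n$ equals

$$G_n(x)=n\big[L_{\mathcal I,n}(\zeta)-L_{\mathcal I,n}(\zeta^\circ_n)\big]+n\sum_{j\in\mathcal J}P_j\ell(a_j\cdot x)+\tfrac12|x|^2. \tag{15}$$

All three terms are nonnegative. Evaluation at $\zeta_n^\circ+u\log n$ shows that $\min G_n=O(\log^2n)$. So the $V$-component of $x_n^*$ lies within $O(n^{-1/2}\log n)$ of $\zeta^\circ_n$. If $\mathcal J\ne\emptyset$, the last two terms show that $|x_n^*|$ is of order $\log n$.

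Below, sums run over $\mathcal J$. Put $W_j=nP_j\ell''(a_j\cdot x)$ and $W=\sum W_j$. Since $-\ell'(s)/\ell''(s)=1+e^{-s}$, projecting the Newton system onto $V^\perp$ gives

$$\Big(I+\sum W_jb_jb_j^\top\Big)\Delta z=\sum W_j\tau_jb_j-z,\qquad \tau_j=1+e^{-a_j\cdot x}-a_j\cdot\Delta\zeta. \tag{16}$$

We repeatedly use a consequence of Cauchy–Schwarz. For weights $m_j\ge0$ and $A=I+\sum m_jb_jb_j^\top$,

$$\Big\|\sum m_j\alpha_jb_j\Big\|^2_{A^{-1}}\le\sum m_j\alpha_j^2. \tag{17}$$

Suppose that $\zeta$ is bounded, the margins on $\mathcal J$ are nonnegative, and $W+|z|^2=O(\log^2n)$. By (16) and (17), $\sum W_j|b_j\cdot\Delta z|\le W\max|\tau_j|+\sqrt W|z|$. The projection of the system onto $V$ is therefore the Newton system of $L_{\mathcal I,n}$, up to an error $O((1+|\Delta\zeta|)n^{-1}\log^2n)$. Consequently, for large $n$,

$$|\zeta-\bar\zeta|=O(n^{-1/3})\quad\Longrightarrow\quad|\zeta^+-\zeta_n^\circ|=O(n^{-2/3})\le n^{-1/2}. \tag{18}$$

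If $\mathcal J=\emptyset$, then $z_t=0$ throughout. Induction with (18) gives $G_{n_t}(x_t)=O(1)$ for $t\ge1$, proving (a). From now on $\mathcal J\neq\emptyset$.

*Step 2: a reference path.* Put $\pi_j=p_je^{-a_j\cdot\bar\zeta}$, and let $z(s)$ minimize $\sum\pi_je^{s-b_j\cdot z}+|z|^2/2$. Define

$$m_j=\pi_je^{s-b_j\cdot z(s)},\qquad H=\sum m_jb_jb_j^\top,\qquad A=H+I.$$

Then $z(s)=\sum m_jb_j$ and $Az'(s)=z(s)$. Write $\|\cdot\|_s$ for the $A$-norm and $\|\cdot\|_s^*$ for its dual, so that $\|\cdot\|_s^*\le|\cdot|\le\|\cdot\|_s$.

Comparison with the point $su$ gives $|z(s)|\le s|u|+o(s)$ and $b_j\cdot z(s)\ge s-O(\log s)$. By uniqueness of $u$, we get $z(s)/s\to u$. It follows that $m_j\to0$ whenever $b_j\cdot u>1$, and that $\sum m_j\le z(s)\cdot u=O(s)$. By (17), $\|z(s)\|_s^*=O(\sqrt s)$, and hence

$$\|u\|_s^*\le\|z(s)\|_s^*/s+|u-z(s)/s|\to0.$$

Now $A(u-z')=u+\sum m_j(b_j\cdot u-1)b_j$, so $\|z'-u\|_s\to0$. Over bounded intervals of $s$, each $m_j$ with $b_j\cdot u=1$ therefore changes by a factor $1+o(1)$. Uniformly for bounded $\sigma$, we obtain

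$$\|\cdot\|_{s+\sigma}=(1+o(1))\|\cdot\|_s,\qquad\|z(s+\sigma)-z(s)-\sigma u\|_s\to0. \tag{19}$$

By Step 1, the reference objective with $s=\log n$ has gradient $O(n^{-1/3}\log^2n)$ at the $V^\perp$-component $z_n^*$ of $x_n^*$. Strong convexity then gives $\|z_n^*-z(\log n)\|_{\log n}\to0$.

*Step 3: the case $g<e$.* Define

$$s_0=\log n_0,\qquad q_t=g^{t+1}n_0e^{-s_t},\qquad \sigma_t=1-1/q_t,\qquad s_{t+1}=s_t+\sigma_t.$$

Then $q_0=g$ and $q_{t+1}=gq_te^{1/q_t-1}$. This map is increasing on $[1,\infty)$, and its unique fixed point is $q^*=1/(1-\log g)\ge g$. Hence $q_t\uparrow q^*$ and $\sigma_t\le\log g<1$.

Put $D_t=z_t-z(s_t)$. We show by induction that $\|D_t\|_{s_t}\le\varepsilon$ and $|\zeta_t-\zeta^\circ_{n_t}|\le n_t^{-1/3}$, for a small fixed $\varepsilon$. Both bounds hold initially. Assume them at time $t$, drop the index, and set $n=n_{t+1}$.

The hypotheses of (18) hold, which preserves the second bound. Moreover,

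$$W_j=qm_je^{-b_j\cdot D}(1+O(n^{-1/3})),\qquad\tau_j=1+O(n^{-1/3}).$$

Let $A_W$ be the matrix in (16), and let $D'=z_{t+1}-z(s)-\sigma u$. Then

$$A_WD'=\sum\big[W_j(\tau_j+b_j\cdot D-\sigma\,b_j\cdot u)-m_j\big]b_j-\sigma u.$$

If $b_j\cdot u>1$, both $m_j$ and the bracket are $o(1)$. If $b_j\cdot u=1$, the identity $q(1-\sigma)=1$ shows that the bracket is

$$m_j\big[(q-1)\,b_j\cdot D+O((b_j\cdot D)^2+n^{-1/3})\big].$$

By (17) and Step 2,

$$\|A_WD'-(q-1)HD\|_s^*\le C\|D\|_s^2+o(1).$$

As quadratic forms, $A_W$ and $qH+I$ agree up to a factor $1+O(\|D\|_s)+o(1)$. The matrix $(q-1)(qH+I)^{-1}H$ commutes with $A$ and has eigenvalues in $[0,\sigma]$. Together with (19), this gives

$$\|D_{t+1}\|_{s_{t+1}}\le\big(\log g+C\|D_t\|_{s_t}\big)\|D_t\|_{s_t}+o(1).$$

This closes the induction and shows that $D_t\to0$.

By (15) and (18), $G_{n_t}(x_t)=O(\log^2n_t)$, so $\mathcal E_t$ is bounded. Finally, $\log n_t-s_t\to\log(q^*/g)$, and (19) gives the limit in (b).

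*Step 4: the case $g>e$.* Suppose that $\mathcal E_t\le n_t^\beta$ for all large $t$. By (15), $\zeta_t\to\bar\zeta$ and

$$\Lambda_t:=\sum\pi_je^{-b_j\cdot z_t}\le n_t^{\beta-1+o(1)}. \tag{20}$$

Thus $\mu:=\min_jb_j\cdot z_t\to\infty$. In (16), we have $\tau_j\to1$ and $W_j\sim n_{t+1}\pi_je^{-b_j\cdot z_t}$.

In this step put $z=z_t$, $H=\sum W_jb_jb_j^\top$, $A=H+I$ and $h=\sum W_jb_j$. Equations (16) and (17) give

$$h\cdot\Delta z\le(1+o(1))W-h^\top A^{-1}z.$$

To bound the last term, write $Hz=\mu h+\sum W_j(b_j\cdot z-\mu)b_j$. Since $W_j\le CWe^{-(b_j\cdot z-\mu)}$, we have $\sum W_j(b_j\cdot z-\mu)^2\le CW$. Let $Q=z^\top HA^{-1}z$, which is at least $z^\top A^{-1}HA^{-1}z$. Cauchy–Schwarz yields

$$\mu\,h^\top A^{-1}z\ge Q-\sqrt{CWQ}\ge-CW/4.$$

Hence $h\cdot\Delta z\le(1+o(1))W$. By Jensen's inequality,

$$\frac{\Lambda_{t+1}}{\Lambda_t}=(1+o(1))\sum\frac{W_j}{W}e^{-b_j\cdot\Delta z}\ge e^{-1-o(1)}.$$

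Therefore $\Lambda_t\ge n_t^{-1/\log g-o(1)}$. This contradicts (20) when $\beta<1-1/\log g$, and proves (c). ∎
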